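# Hybrid Control Barrier Functions for a Nonholonomic Agent Facing a Faster Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much distance a unicycle with positive speed and bounded heading rate can keep from one obstacle with bounded speed and acceleration. Only the heading is used for safety, while the speed varies freely within given limits. If the obstacle can exceed the agent's minimum speed, we show that a positive distance can be guaranteed exactly when the obstacle's acceleration bound is below the product of that speed and the maximum heading rate. Under this acceleration condition, we construct a two-mode synergistic control barrier function whose quadratic program stays feasible for all time. Its safe set can be reached from every sufficiently distant state, and the distance it certifies does not depend on the obstacle's speed. If the obstacle can reach three times the agent's minimum speed, no heading controller can improve on our bound by more than a factor of 16/5.

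## I. Introduction

Fixed-wing aircraft and many marine vehicles cannot stop, so they must avoid collisions by steering. Control barrier functions (CBFs) [1] express such requirements as affine constraints in a quadratic program (QP), but a CBF built from distance loses its dependence on the heading rate in symmetric configurations. Marley, Skjetne and Teel [2] resolved this for static obstacles with synergistic CBFs (SCBFs), which switch between barriers with hysteresis.

Haraldsen, Matouš and Pettersen [3] extended SCBFs to moving obstacles. Their main theorem gives a feasibility condition for one agent–obstacle pair under input bounds. Overtaking by a faster obstacle is set aside in [3, Remark 4], where a suitable change of speed is assumed. Related guarantees also rely on speed. The design in [4] requires a top speed above that of the obstacle. Trende and Ögren [5] find the exact safe set for a half-plane that advances at a constant velocity, no faster than the vehicle. Sah, Banday and Keshavan [6] tighten a barrier against maneuvering obstacles, with both acceleration and steering as inputs.

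Faster adversaries are classical in differential games. For two cars with constant speeds, Cockayne [7] showed that point capture is possible from every state exactly when the pursuer is faster and has at least the evader's lateral acceleration. Isaacs' isotropic rocket game [8], studied further by Bernhard [9], has a pursuer with bounded acceleration, but its evader turns instantly.

We treat the setting of [3, Theorem 1], including overtaking, and bound the largest distance that can be guaranteed from both sides. The threshold at which this distance vanishes is the analogue of Cockayne's. Our main contribution is quantitative. We give an explicit SCBF whose guarantee involves only the agent's minimum speed, its heading-rate limit and the obstacle's acceleration bound. This guarantee is within a factor of 16/5 of optimal once the obstacle's speed bound exceeds an explicit value, which is less than three times the agent's minimum speed. We also determine the order of the optimal distance when the obstacle is only marginally faster.

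Section II fixes the terminology and Section III states the problem. Section IV contains the controller and all proofs. Section V evaluates the bounds, and Section VI concludes.

## II. Preliminaries

### A. Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $S$ is the counterclockwise rotation by $\pi/2$. Relations involving time derivatives hold almost everywhere. Functions such as $\beta\cot\beta$ are extended to $\beta=0$ by continuity.

### B. Hybrid Control Barrier Functions

We add a mode $q\in\{-1,1\}$ to the physical state $\boldsymbol x$. In a flow set $\mathscr C$, the state evolves continuously with $q$ fixed. In a jump set $\mathscr D$, the mode may change to $-q$ with $\boldsymbol x$ fixed. As in [2], [3], negative values of a barrier $h(\boldsymbol x,q)$ are safe. The barrier is *synergistic* if changing the mode lowers it by a fixed amount wherever the current mode can no longer keep it negative.

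## III. Problem Description

The agent obeys

$$\dot{\boldsymbol p}=u\boldsymbol n,\qquad \boldsymbol n=[\cos\psi,\ \sin\psi]^\top,\qquad \dot\psi=r,\qquad \dot u=a, \tag{1}$$

with $|r|\le r_{\max}$, $|a|\le a_{\max}$ and $u\in[u_{\min},u_{\max}]$, where $r_{\max},u_{\min}>0$. If $a_{\max}=0$, the speed is constant and we take $u_{\min}=u_{\max}$. The obstacle has position $\boldsymbol p_o$ and a Lipschitz velocity $\boldsymbol v_o$ with

$$\|\boldsymbol v_o\|\le V,\qquad \|\dot{\boldsymbol v}_o\|\le A,\qquad A>0. \tag{2}$$

Write $\boldsymbol x=(\boldsymbol p,\psi,u,\boldsymbol p_o,\boldsymbol v_o)$ and $d=\|\boldsymbol p_o-\boldsymbol p\|$.

As in [3], the acceleration $a$ belongs to the nominal controller. We therefore call any pair $(u(\cdot),\boldsymbol v_o(\cdot))$ within these bounds a *disturbance*. A *strategy* assigns an admissible measurable heading rate to each disturbance without anticipation: disturbances that agree on $[0,t]$ give heading rates that agree almost everywhere on $[0,t]$.

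**Definition 1.** The *critical distance* $d^*$ is the supremum of those $d_{\min}\ge0$ for which some initial state and some strategy ensure $d(t)\ge d_{\min}$ for all $t\ge0$ and all disturbances.

The initial state must be restricted, because an agent heading at the obstacle from distance $d_{\min}$ cannot stay safe. For $d_{\min}>d^*$, no nonempty subset of $\{d\ge d_{\min}\}$ can be kept invariant against all disturbances.

The expression in the hypothesis of [3, Theorem 1] is convex in the sine of its design angle. Taking the supremum reduces that hypothesis to

$$(4-\sqrt5)\,r_{\max}>\frac{2(u_{\max}+V)}{d_{\min}}+\frac{A+2a_{\max}}{u_{\min}}. \tag{3}$$

Our conditions use the quantities

$$\begin{gathered}
\nu=\min\Big\{1,\frac{A}{u_{\min}r_{\max}}\Big\},\qquad \mu=1-\nu^2,\qquad L=\frac{u_{\min}^2}{A},\\
T=\min\Big\{\frac32,\frac{\sqrt\mu}{\nu}\Big\},\qquad \kappa=\frac1{\sqrt{1+T^2}},\qquad N=1-\cos T-\frac{\kappa T^2}{2}.
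\end{gathered} \tag{4}$$

Note that $\kappa=\max\{\nu,2/\sqrt{13}\}$. The two principal bounds on $d^*$ will be

$$d_-=\kappa NL,\qquad d_+=L\min\Big\{\frac{\mu^{3/2}}2,\ \frac{2\mu^2}{3\nu}\Big\}. \tag{5}$$

## IV. Safety Guarantees and Their Limits

Section IV-A constructs the controller. Section IV-B gives obstacle motions that limit every controller. Section IV-C treats nearly equal speeds, and Section IV-D combines the results.

### A. Agent-to-Obstacle Constraint

Assume $\nu<1$ and $0<d_{\min}<d_-$. We first reserve a margin for hysteresis. For $\delta>0$, let $\hat u=u_{\min}/(1+13\delta)$. In this subsection only, $T,\kappa,N$ are computed from (4) with $\hat u$ in place of $u_{\min}$, while $d_-$ keeps its value. Put $\Omega=A/(\kappa\hat u)$. By continuity, we can fix $\delta$ so small that

$$A<\hat u\,r_{\max},\qquad (N-\delta)\,\hat u/\Omega\ge d_{\min}.$$

Then $0<T\le3/2$ and $\Omega\le r_{\max}$. We measure time in units of $1/\Omega$ and length in units of $\hat u/\Omega$, so that

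$$u\ge1+13\delta,\qquad \|\dot{\boldsymbol v}_o\|\le\kappa,\qquad r_{\max}\ge1,\qquad d_{\min}\le N-\delta. \tag{6}$$

Let $(x,y)$, $(s,c)$ and $(a_1,a_2)$ be the components of $\boldsymbol p_o-\boldsymbol p$, $\boldsymbol v_o$ and $\dot{\boldsymbol v}_o$ in the frame $(\boldsymbol n,qS\boldsymbol n)$. With $\omega=qr$,

$$\dot x=s-u+\omega y,\quad \dot y=c-\omega x,\quad \dot s=a_1+\omega c,\quad \dot c=a_2-\omega s. \tag{7}$$

A change of mode reverses the signs of $y$ and $c$.

For $\beta\in[0,T]$, put $\tau=T-\beta$. The obstacle's position, extrapolated by the time $\tau$, is $(\xi,\zeta)=(x+\tau s,\ y+\tau c)$. For fixed $\beta$,

$$\dot\xi=s-u+\omega\zeta+\tau a_1,\qquad \dot\zeta=c-\omega\xi+\tau a_2. \tag{8}$$

Define

$$\chi=1-\cos\beta-\kappa\beta\Big(T-\frac\beta2\Big),\qquad k=\frac{\chi}{\sin\beta},\qquad \eta=\frac1\beta-\cot\beta.$$

Then $d\chi/d\beta=\sin\beta-\kappa\tau$ and $\chi(T)=N$. We will use the bounds

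$$0\le\eta\le\tan\frac\beta2\le\min\Big\{\beta,\frac\beta T\Big\}\le1,\qquad k\le(1-\kappa)\tan\frac\beta2-\kappa\tau. \tag{9}$$

The first chain follows from $\sin\beta\le\beta\le\tan\beta$ and $\tan(\beta/2)\le2\beta/\pi$. The bound on $k$ follows from $\beta(T-\beta/2)=\tau\beta+\beta^2/2\ge\tau\sin\beta+1-\cos\beta$.

The barrier is built from two families of functions:

$$K_\beta=\beta(\xi+\zeta\cot\beta+k),\qquad E_\beta=\xi+c+\eta\zeta+k, \tag{10}$$

$$h(\boldsymbol x,q)=\max_{\beta\in[0,T]}\max\{K_\beta,E_\beta\}-\delta,\qquad \mathscr S=\{h<0\}.$$

The function $K_\beta$ tests whether a line will separate the agent from the obstacle, with margin $N$, after the agent has turned in direction $q$ for the time $\tau$. Testing safety along a fixed maneuver is the idea behind backup barriers [10]. The functions $E_\beta$ keep the opposite turn available. The two families are linked through

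$$Y=K_0=y+Tc=\zeta+\beta c.$$

**Proposition 1.** On $\mathscr S$, we have $d>d_{\min}$.

*Proof.* The inequality $K_T<\delta$ gives $x\sin T+y\cos T<-N+\delta$. Hence $d>N-\delta\ge d_{\min}$. ∎

The next result provides the synergy gap.

**Proposition 2.** If $h(\boldsymbol x,q)\le0$ and $Y=\delta$, then $h(\boldsymbol x,-q)\le-\delta/2$.

*Proof.* Mark quantities in the mode $-q$ by a prime. From (10),

$$\beta E_\beta-Y=\beta(\xi-\zeta\cot\beta+k)=K'_\beta.$$

Thus $K'_\beta\le(\beta-1)\delta\le\delta/2$. Exchanging the modes in this identity and using $Y'=-Y$ gives $\beta E'_\beta=K_\beta-Y\le0$. So $E'_\beta\le0$ for $\beta>0$, and by continuity also for $\beta=0$. ∎

For a member $F$ of the families (10), let $g_F$ be the coefficient of $\omega$ in $\dot F$:

$$g_{K_\beta}=\beta(\zeta-\xi\cot\beta),\qquad g_{E_\beta}=\zeta-s-\eta\xi.$$

Given any gain $\gamma>0$, we impose the affine constraints

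$$g_F\,(qr-1)\le\gamma(\delta-F)\qquad\text{for all }F\in\{K_\beta,E_\beta:\beta\in[0,T]\}. \tag{11}$$

On $\mathscr S$, the admissible input $r=q$ satisfies all of them strictly. We now show that they leave only one way to reach $h=0$.

**Proposition 3.** Suppose that on $[t_0,t_1)$ the mode is constant, $h<0$ and (11) holds. If $h=0$ at $t_1$, then $Y=\delta$ at $t_1$.

*Proof.* Otherwise, at time $t_1$, either $K_{\beta_1}=\delta$ for some $\beta_1>0$, or $E_\beta=\delta$ for some $\beta\in[0,T]$.

*Case 1: $K_{\beta_1}=\delta$.* For $t$ slightly below $t_1$, set $\beta=\beta_1+t-t_1$ and $\sigma=(\sin\beta)/\beta$, and consider

$$\Phi(t)=\sigma\,(K_\beta-\delta)=\xi\sin\beta+\zeta\cos\beta+\chi-\delta\sigma.$$

We have $\partial_\beta\xi=-s$, $\partial_\beta\zeta=-c$ and $d\sigma/d\beta=-\sigma\eta$. Together with (8), this gives

$$\dot\Phi=(1-u)\sin\beta+\tau(a_1\sin\beta+a_2\cos\beta-\kappa)+\sigma g_{K_\beta}(\omega-1)+\delta\sigma\eta.$$

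By (6), (9) and (11), $\dot\Phi\le-12\delta\sin\beta-\gamma\Phi$. This is negative just before $t_1$, which contradicts $\Phi(t)<0=\Phi(t_1)$.

*Case 2: $E_\beta=\delta$.* Keep $\beta$ fixed. By (7) and (8),

$$\dot E_\beta=\tau a_1+(1+\eta\tau)a_2-u+\zeta+\eta(c-\xi)+g_{E_\beta}(\omega-1). \tag{12}$$

Let

$$b=\frac{\tan\beta}{2\beta}\Big(\frac1{\sin^2\beta}-\frac1{\beta^2}\Big).$$

The bracket lies in $[0,1]$, and the first factor is at most $\tan(3/2)/3<5$. Hence $0\le b\le5$. We claim that

$$\zeta+\eta(c-\xi)=\Big(b+\frac{2\eta}\beta\Big)Y+bK_\beta-(b\beta+\eta)E_\beta+\eta k. \tag{13}$$

Indeed, on the right the coefficients of $\xi$, $c$ and $k$ are $-\eta$, $\eta$ and $0$. The coefficient of $\zeta$ is $2b\beta\cot\beta+\beta^{-2}-\cot^2\beta=1$. The identity extends to $\beta=0$ by continuity.

The convex function $\kappa\sqrt{1+\tau^2}$ equals $\kappa$ at $\tau=0$ and $1$ at $\tau=T$. Therefore

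$$\tau a_1+(1+\eta\tau)a_2\le\kappa\sqrt{1+\tau^2}+\kappa\eta\tau\le1-(1-\kappa)\frac\beta T+\kappa\eta\tau\le1-\eta k,$$

where the last step uses (9). Just before $t_1$ we have $E_\beta>0$, $Y<\delta$ and $K_\beta<\delta$. Substituting (13) into (12) then yields

$$\dot E_\beta\le1-u+7\delta+5\delta+\gamma(\delta-E_\beta)\le-\delta+\gamma(\delta-E_\beta).$$

This is negative near $t_1$, so $E_\beta$ cannot reach $\delta$ from below. ∎

Following the hysteresis rule of [2], we take $q^+=-q$ and

$$\begin{aligned}
\mathscr C&=\{h(\boldsymbol x,q)-h(\boldsymbol x,-q)\le\delta/4\},\\
\mathscr D&=\{h(\boldsymbol x,q)-h(\boldsymbol x,-q)\ge\delta/4\}.
\end{aligned} \tag{14}$$

Let the nominal heading rate $r^d(t,\boldsymbol x)$ be measurable in $t$ and continuous in $\boldsymbol x$. During flows, we apply

$$\underset{|r|\le r_{\max}}{\arg\min}\ \tfrac12(r-r^d)^2\qquad\text{subject to (11)}. \tag{15}$$

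**Theorem 1.** Let $A<u_{\min}r_{\max}$ and $0<d_{\min}<d_-$, with $V$, $u_{\max}$ and $a_{\max}$ arbitrary. For every disturbance, the following hold.

1. Every maximal solution under (14)–(15) that starts in $\mathscr S$ exists for all $t\ge0$, stays in $\mathscr S$, and jumps finitely often in bounded time. Along it, the QP is feasible and $d>d_{\min}$. The same holds with $r=q$ in place of (15).
2. From every state with $d\ge9(u_{\max}+V)/\Omega$, in the original units, a single turn reaches $\mathscr S$ while keeping $d>d_{\min}$.

*Proof.* 1) On $\mathscr S$, define $M_\pm=\max_F\,[\pm g_F/(\gamma(\delta-F))]$. These functions are continuous, since $\beta$ ranges over a compact interval. The feasible values of $\omega$ form the interval with endpoints

$$1\pm\frac{r_{\max}\mp1}{\max\{1,\,(r_{\max}\mp1)M_\pm\}},$$

which contains $1$. Thus (15) clips $qr^d$ to this interval, and its solution is continuous in the state. Every point of $\mathscr S$ either lies in $\mathscr D$, where a jump is possible, or is interior to $\mathscr C$, where Carathéodory's theorem gives a flow.

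Jumps decrease $h$. Suppose a solution flows in $\mathscr S$ on a bounded interval $[t_0,t_1)$. The inputs are bounded, so the solution has a limit at $t_1$, which lies in the closed set $\mathscr C$. If $h=0$ there, Propositions 3 and 2 give $h(\boldsymbol x,q)-h(\boldsymbol x,-q)\ge\delta/2$, contradicting (14). Hence the limit lies in $\mathscr S$ and the solution can be continued.

Between consecutive jumps, the difference in (14) must rise by at least $\delta/2$. Both $h(\boldsymbol x(t),1)$ and $h(\boldsymbol x(t),-1)$ are Lipschitz on bounded time intervals, so jumps cannot accumulate. Proposition 1 gives $d>d_{\min}$. The same argument applies to $r=q$.

2) In the scaled units, let $W=u_{\max}+V\ge1+V$. During a time $2\pi$ we have $d\ge(9-2\pi)W>2W>d_{\min}$, so the line of sight rotates at a rate of at most $1/2$. A turn at unit rate in the appropriate direction therefore puts the obstacle directly astern within this time.

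At that moment $y=0$ and $x\le-2W$. Choose $q$ so that $c\le0$. Then $\zeta\le0$ and $\xi+k\le-2W+\frac32V+1<0$. All functions in (10) are nonpositive, so $h\le-\delta$. ∎

**Remark 1.** The controller needs the obstacle's position and velocity, but not its acceleration. By part 2, it need not act while the obstacle is far away. Theorem 1 also applies when the obstacle is a noncooperating agent $j$ of the form (1), with $A=(a_{j\max}^2+u_{j\max}^2r_{j\max}^2)^{1/2}$.

### B. Limits of Heading Control

From here on, the quantities in (4) have their original meaning.

**Proposition 4.** If $V>u_{\min}$, then $d^*\le2\mu L$. If moreover $\nu<1$ and

$$\frac V{u_{\min}}>1+2\mu+\frac\mu2\ln\frac1\mu, \tag{16}$$

then $d^*\le d_+$.

*Proof.* Scale so that $u_{\min}=r_{\max}=1$, and fix an initial state and a strategy. Take $0<\lambda<\nu$, so that $\lambda<A$, and put $m=1-\lambda^2$. Let the agent's speed fall to $1$ and remain there, and let the obstacle brake to rest.

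After waiting a further time $\epsilon>0$, the obstacle chases the delayed position $\boldsymbol p(t-\epsilon)$. Its velocity at time $t$ will depend only on the agent's motion up to $t-\epsilon$. The resulting disturbance is therefore well defined against the given strategy, by induction over intervals of length $\epsilon$. Write

$$\boldsymbol e(t)=\boldsymbol n(t-\epsilon),\qquad \boldsymbol z(t)=\boldsymbol p(t-\epsilon)-\boldsymbol p_o(t).$$

Then $\|\boldsymbol e\|=1$, $\|\dot{\boldsymbol e}\|\le1$, $\dot{\boldsymbol e}\perp\boldsymbol e$ and $d\le\|\boldsymbol z\|+\epsilon$.

*Step 1: alignment.* Set $\boldsymbol v_o=\phi\lambda^2\boldsymbol e$, and raise $\phi$ from $0$ to $1$ slowly enough that $\lambda^2(1+\dot\phi)\le A$. Let $\boldsymbol z_0$ be the value of $\boldsymbol z$ at the end of this step.

*Step 2: approach.* Set

$$\boldsymbol v_o=\lambda^2\boldsymbol e+\boldsymbol w+\bar{\boldsymbol w},\qquad \dot{\boldsymbol w}=\tfrac\lambda2(m\boldsymbol e-\boldsymbol w),$$

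with $\boldsymbol w=\boldsymbol 0$ initially. Here $\bar{\boldsymbol w}$ is a smooth function that vanishes at both ends of the step and has integral $\boldsymbol z_0$. If the step is long enough, we can arrange $\|\bar{\boldsymbol w}\|\le V-1$ and $\|\dot{\bar{\boldsymbol w}}\|\le A-\lambda$.

The equation for $\boldsymbol w$ gives $\|\boldsymbol w\|\le m$. Hence $\|\boldsymbol v_o\|\le V$ and, since $\lambda^2+m^2/4=(1-m/2)^2$,

$$\|\dot{\boldsymbol v}_o\|\le\lambda\sqrt{\lambda^2+m^2/4}+\lambda m/2+A-\lambda=A.$$

The derivative of $\boldsymbol z-2\boldsymbol w/\lambda$ is $-\bar{\boldsymbol w}$. The step thus ends with $\boldsymbol z=2\boldsymbol w/\lambda$, and so $d\le2m/\lambda+\epsilon$. Letting $\epsilon\downarrow0$ and $\lambda\uparrow\nu$ proves the first claim, including the case $\nu=1$.

*Step 3: final attack.* We control the predicted miss at a fixed terminal time, in the spirit of Pontryagin's direct method (see [9]). Let $\theta=\sqrt m/\lambda$ and choose $\tau_*\in\{\theta,2\theta\}$. Let $\tau$ now denote a timer that counts down from $2/\lambda\geq\tau_*$ to $0$. Set

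$$\boldsymbol v_o=\lambda^2\boldsymbol e+\boldsymbol w,\qquad \dot{\boldsymbol w}=f\boldsymbol e,\qquad f=\begin{cases}m/\tau,&\tau>\tau_*,\\ m/\theta,&\tau\le\tau_*.\end{cases}$$

Since $f\le\lambda\sqrt m$, the acceleration is at most $\sqrt{\lambda^4+\lambda^2m}=\lambda$. The speed is at most

$$1+\int_0^{2/\lambda}f\,d\tau=1+m\ln\frac2{\lambda\tau_*}+\frac{m\tau_*}\theta\le1+2m+\frac m2\ln\frac1m.$$

By (16), this is below $V$ when $\lambda$ is close to $\nu$.

The vector $\boldsymbol z-\tau\boldsymbol w$ starts at zero and has time derivative $(m-\tau f)\boldsymbol e$. When the timer expires,

$$\boldsymbol z=m\int_0^{\tau_*}\Big(1-\frac\tau\theta\Big)\boldsymbol e\,d\tau.$$

For $\tau_*=\theta$, this gives $\|\boldsymbol z\|\le m\theta/2=m^{3/2}/(2\lambda)$. For $\tau_*=2\theta$, the primitive $\tau-\tau^2/(2\theta)$ is nonnegative and vanishes at both ends. Integration by parts gives

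$$\|\boldsymbol z\|\le m\int_0^{2\theta}\Big(\tau-\frac{\tau^2}{2\theta}\Big)d\tau=\frac{2m^2}{3\lambda^2}.$$

Since $L=1/\nu$ in these units, the same limits yield $d^*\le d_+$. ∎

### C. Obstacles with a Small Speed Advantage

As $\mu\to0$, the two bounds in Proposition 4 have orders $\mu L$ and $\mu^2L$. The next result shows that the first order is attained, so a condition on $V$ is needed for the second.

**Proposition 5.** If $\nu<1$ and $V/u_{\min}<1+(1-\nu)/102$, then $d^*\ge\nu(1-\nu)L/85$.

*Proof.* Scale so that $u_{\min}=r_{\max}=1$, which makes $\nu L=1$. Use the coordinates (7) with $\omega=1$. Put $\ell=(1-\nu)/6$ and

$$Z=y+\tfrac5{13}c,\qquad J=x+y,\qquad G_\alpha=x+c+\alpha y\quad\big(\alpha\in\{\tfrac15,5\}\big).$$

Choose $\delta>0$ with $26\delta<\ell$ and $V-1+3\delta<\ell/17$. Start from $y=c=0$ and $x<-\ell$, and change the mode whenever $Z$ reaches $\delta$. Each jump resets $Z$ to $-\delta$, so $Z\le\delta$ throughout and jumps do not accumulate.

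We claim that the three inequalities $G_{1/5}<-\ell$, $G_5<-\ell$ and $J<-\ell/10$ persist. During flows,

$$\begin{aligned}
\dot G_\alpha&=a_2-u+(1+\alpha^2)Z-\alpha G_\alpha,\\
\dot J&=s-u+\tfrac{182}{85}Z+\tfrac3{17}G_{1/5}-\tfrac{20}{17}J.
\end{aligned}$$

Consider the first time at which one of the three becomes an equality. If $G_\alpha=-\ell$, then $\dot G_\alpha$ is negative just before that time, because $-6\ell+26\delta+5\ell<0$. If $J=-\ell/10$, the same holds for $\dot J$, because $V-1+3\delta-\ell/17<0$. Neither value can therefore be reached from below.

At a jump, $Z=\delta>0$, and the new values are

$$G'_\alpha=G_{1/\alpha}-\tfrac{26}5Z<-\ell,\qquad J'=\tfrac{17}{24}G_{1/5}+\tfrac7{24}G_5-\tfrac{13}5Z<-\ell.$$

This proves the claim. Hence $d\ge|J|/\sqrt2>(1-\nu)/85$ at all times. ∎

### D. The Critical Distance

**Theorem 2.** For one agent (1) and one obstacle (2), the following hold.

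1. If $V\le u_{\min}$, then $d^*=\infty$.
2. If $V>u_{\min}$, then
$$\mu^2L/6\le d_-\le d^*\le2\mu L.$$
In this case, $d^*>0$ if and only if $A<u_{\min}r_{\max}$.
3. If $A<u_{\min}r_{\max}$ and (16) holds, for which $V\ge3u_{\min}$ suffices, then
$$d_-\le d^*\le d_+\le\tfrac{16}5\,d_-.$$
4. If $1<V/u_{\min}\le1+\mu/204$, then $\mu L/255\le d^*\le2\mu L$.

*Proof.* For part 1, start with the obstacle directly astern at any desired distance and take $r=0$.

For $\nu<1$, the input $r=q$ of Theorem 1, with a jump as soon as $\mathscr D$ is reached, is a strategy. Thus $d^*\ge d_-$. For $\nu=1$ we have $d_-=\mu=0$. Proposition 4 supplies the upper bounds on $d^*$. The right side of (16) increases to $3$ as $\mu\uparrow1$, so $V\ge3u_{\min}$ implies (16). To finish parts 2 and 3, we show for $\nu<1$ that

$$d_-\ge\mu^2L/6,\qquad d_+\le\tfrac{16}5d_-. \tag{17}$$

If $\nu\le2/\sqrt{13}$, then $T=3/2$ and $\kappa N=0.1693\ldots>1/6$. Since $d_+\le L/2$, both inequalities hold.

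Otherwise $\kappa=\nu$ and $\mu=\kappa^2T^2$. Put $P=12/(1+\kappa)-\kappa^{-2}$. From $1-\cos T\ge T^2/2-T^4/24$ we obtain $d_-\ge\mu^2LP/(24\kappa)$. By (5), the inequalities (17) follow if

$$P\ge4\kappa\qquad\text{and}\qquad\min\Big\{\frac{16}P,\frac{12}{TP}\Big\}\le\frac{16}5.$$

For $\kappa\ge4/5$, both hold because

$$P-5=\frac{(1-\kappa)(5\kappa^2-2\kappa-1)}{\kappa^2(1+\kappa)}\ge0.$$

For $\kappa\le4/5$, we have $T\in[3/4,3/2]$ and $P\ge17/3-T^2>16/5\ge4\kappa$. The concave function $T(17/3-T^2)$ exceeds $15/4$ at both ends of this interval, so $12/(TP)\le16/5$. This proves (17).

In part 4, $\mu/204<(1-\nu)/102$, so Proposition 5 applies. For $\nu\ge1/2$ it gives $d^*\ge\mu L\nu/(85(1+\nu))\ge\mu L/255$. For $\nu<1/2$, part 2 gives $d^*\ge\mu L/8$. ∎

**Remark 2.** For $V\le u_{\min}$, condition (3) is not needed for a given distance to be attainable. For faster obstacles, it is not sufficient. For example, the values

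$$u_{\min}=u_{\max}=r_{\max}=A=1,\qquad a_{\max}=0,\qquad V=2,\qquad d_{\min}=10$$

satisfy (3), yet $d^*=0$. The overtaking case excluded in [3, Remark 4] is thus a real restriction on [3, Theorem 1]. By Theorem 1 and (17), a sufficient condition that covers overtaking is

$$A<u_{\min}r_{\max},\qquad d_{\min}<\frac{u_{\min}^2}{6A}\Big(1-\frac{A^2}{u_{\min}^2r_{\max}^2}\Big)^2.$$

Unlike (3), it does not become harder to satisfy as $V$, $u_{\max}$ or $a_{\max}$ grows.

## V. Numerical Example

Consider an aircraft with $u_{\min}=20$ m/s and $r_{\max}=0.5$ rad/s. The table evaluates (5), rounded outward. No simulation is involved.

| $A$ (m/s²) | $d_-$ (m) | $d_+$ (m) |
|---|---|---|
| 2 | 33.8 | 94.1 |
| 6 | 9.2 | 17.1 |
| 8 | 1.7 | 5.4 |
| 10 or more | 0 | 0 |

Starting in $\mathscr S$, the controller can keep any distance below $d_-$, however fast the obstacle is. If $V\ge60$ m/s, no heading controller can guarantee more than $d_+$ from any initial state.

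## VI. Conclusions and Future Work

For one agent and one obstacle with $A<u_{\min}r_{\max}$, we constructed an SCBF whose constraints remain feasible under the heading-rate limit, including when the obstacle overtakes. This acceleration condition is necessary whenever $V>u_{\min}$. Under (16), the certified distance is optimal up to a factor of 16/5.

The exact value of $d^*$ is not determined here. Neither is its order as $\mu\to0$ for speeds between the ranges in parts 3 and 4 of Theorem 2. Other open directions are joint feasibility for several pairs and guarantees of progress on the nominal task.
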